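# Phase transition for Minesweeper with long-range clues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louf showed that random Minesweeper on $n$ cells becomes unsolvable at mine density $n^{-1/6}$, when an ambiguous pattern of six mines appears. We determine how far this extends to clues of radius $r$, where $r\to\infty$ and $r\le \sqrt n/\log^4 n$. On the square grid we find the optimal winning probability up to $o(1)$, for all densities up to $1/2$. The threshold stays at $n^{-1/6}$ if and only if $r=O(n^{1/6})$. On a torus whose side is a multiple of $2r+1$, the threshold is $\min\{n^{-1/6},(\log n/r)^{2/3}\}$. On such a torus with $r\gg n^{1/4}\log n$, the game is therefore lost before the six-mine pattern appears.

**Keywords:** Minesweeper, phase transition, lower bounds, discrete tomography

## 1 Introduction

A Minesweeper player must reveal all the empty cells of a grid without revealing a mine. Each revealed cell displays the number of mines within distance $r$ of it. In the usual game, $r=1$.

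The worst-case complexity of the game is well studied [5, 8, 10]. For random boards, Mossel [9] considered a percolation version, and Dempsey and Guinn [1] observed a phase transition experimentally. Louf [6] proved that on $n$ cells there is a coarse transition at density $n^{-1/6}$. The cause is a pattern of six mines that forces a coin flip. Louf also proved a hitting time property: if mines are added one at a time, then with high probability the game can be won until this pattern first appears.

The six-mine pattern exists for every $r$, with essentially the same probability. One may therefore expect both results to hold whatever the radius. We find the radius at which the threshold moves, and we show that the hitting time property can fail. To our knowledge, no threshold was known for a growing radius.

Consider an $L\times L$ board with $n=L^2$ cells, each mined independently with probability $p=p(n)\in(0,1/2]$. Let $W$ be the largest winning probability of any algorithm. Throughout the paper we assume
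$$r\to\infty\qquad\text{and}\qquad r\le \sqrt n/\log^4 n. \tag{H}$$

**Theorem 1.** *Under (H), on the square grid,*
$$W=\exp\left(-np^6-4r\sqrt n\,p^4-4r^2p^3\right)+o(1).$$
*When the exponent is bounded, a polynomial time algorithm attains this value.*

The transition is thus coarse, with three regimes.

| Radius | Threshold | Location of the first forced guesses |
|---|---|---|
| $r\le n^{1/6}$ | $n^{-1/6}$ | in the bulk |
| $n^{1/6}\le r\le n^{3/10}$ | $(r\sqrt n)^{-1/4}$ | near the sides |
| $r\ge n^{3/10}$ | $r^{-2/3}$ | near the corners |

The last two regimes come from copies of Louf's pattern that are cut off by the border. Removing the border uncovers an obstruction of another kind.

**Theorem 2.** *Assume (H), and let the board be a torus with $L$ a multiple of $2r+1$. Put $\mu=p^3r^2/\log^2 n$. There are absolute constants $c,C>0$ such that*
$$e^{-C(np^6+\mu)}-o(1)\le W\le e^{-c(np^6+\mu)}+o(1).$$
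*Moreover, if $p=o(n^{-1/6})$, there is a deterministic set of $O(n^{2/3})$ cells such that a player who has its empty cells revealed for free wins with high probability.*

On this torus the threshold is of order $n^{-1/6}$ if and only if $r=O(n^{1/4}\log n)$. For larger $r$ there is a range $(\log n/r)^{2/3}\ll p\ll n^{-1/6}$ in which the game could be finished, but cannot be started. The board splits into about $(pr/\log n)^2$ interlaced zones, and we show that the first click in each zone has risk of order $p$, whatever has been learned from the others.

A new algorithm is needed to match these bounds. The one in [6] spreads through cells with clue $0$, and with high probability there are none once $pr^2\ge2\log n$. We use differences of clues instead. This is a standard device for recovering an array from its window sums; see Frosini and Nivat [3] and, for sparse signals, Felzenszwalb [2]. In those problems all the sums are given in advance, whereas here reading a sum may end the game. From [6] we take the pattern, the observation that it needs only three mines in a corner, the use of extreme cells to locate forced mines, and the plan of reducing the game to pieces of bounded size.

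Section 2 fixes notation, and Section 3 identifies the ambiguities that can remain at the end of a game. Section 4 proves both theorems. Section 5 shows that the hitting time property fails on the torus for large $r$.

## 2 Definitions

Put $w=2r+1$. The *board* is either the *square*, an $L\times L$ block of $\mathbb Z^2$, or the *torus* $(\mathbb Z/L\mathbb Z)^2$. On the torus we always assume $w\mid L$ and read coordinates modulo $L$. Distances are in the $\ell^\infty$ norm. We take $n$ sufficiently large, and write *whp* for "with probability $1-o(1)$".

For a real function $f$ on the board and a cell $v$, let $Bf(v)$ be the sum of $f$ over the cells within distance $r$ of $v$. On the square, $f$ is taken to be zero outside the board. A *mine assignment* is a $0/1$ function $M$, and the *clue* at an empty cell $v$ is $BM(v)$.

An algorithm chooses each click from $L,r,p$ and the clues seen so far. It *solves* $M$ if it reveals all empty cells and no mine. Randomization does not increase $W$, so algorithms are deterministic. An assignment is *consistent* with a state of the game if the revealed cells are empty in it and have the displayed clues.

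A *rectangle* $Q$ is a product of two integer intervals, and may extend beyond the square. Its *corners* are the four half-integer corners of the union of the unit squares centred at its points. Write $f(Q)$ for the sum of $f$ over $Q$. Whenever the four cells on the left are on the board,
$$\sum_{z\text{ corner of }Q}\pm Bf\big(z+(\tfrac w2,\tfrac w2)\big)=f(Q)-f(Q+(w,0))-f(Q+(0,w))+f(Q+(w,w)), \tag{1}$$
with sign $+$ for the lower left and upper right corners. This is the product, over both coordinates, of the identity $\mathbf 1_{(\beta,\beta+w)}-\mathbf 1_{(\alpha,\alpha+w)}=\mathbf 1_{(\alpha+w,\beta+w)}-\mathbf 1_{(\alpha,\beta)}$, valid on $\mathbb Z$ for half-integers $\alpha<\beta$.

Information therefore travels in steps of $w/2$. For $F\subset\mathbb R^2$, let
$$F^{[t]}=\text{the set of cells lying in }F+\tfrac w2\{-t,\dots,t\}^2 .$$
This is an array of copies of $F$ with spacing $w/2$.

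Two cells $u,v$ are *linked* if $u\in(v+[-10,10]^2)^{[2]}$. This defines a graph of bounded degree, whose metric we call the *link distance*. Linked cells are at distance at most $2w$.

Let $\kappa(v)$ be $6$, $4$ or $3$ according as $v$ is within distance $200w$ of zero, one or two sides of the square. On the torus, $\kappa\equiv6$. An assignment is *sparse* if, for every $v$, at most $\kappa(v)$ mines lie within link distance $100$ of $v$.

Finally, put $\mu=p^3r^2/\log^2n$ on both boards, and
$$\lambda=\begin{cases}np^6+4rLp^4+4r^2p^3&\text{on the square,}\\ np^6&\text{on the torus.}\end{cases}$$

## 3 Ambiguous patterns

A *site* $s$ consists of a $2\times2$ *block* of cells, with centre $z$, together with its *posts*: those of the four points $z+(\pm\frac w2,\pm\frac w2)$ that are on the board. Let $\chi_s$ equal $1$ on the main diagonal of the block, $-1$ on the other diagonal, and $0$ elsewhere. A window containing two or four cells of the block gives $\chi_s$ sum zero. Hence the support of $B\chi_s$ is exactly the set of posts.

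A site is a *trap* if its posts are mines and its block contains exactly two mines, on a diagonal. The trap is *bad* if this is the main diagonal. To *flip* a trap is to move these two mines to the other diagonal. Here are a trap and its flip for $r=2$.

```
* . . . . *        * . . . . *
. . . . . .        . . . . . .
. . . * . .        . . * . . .
. . * . . .        . . . * . .
. . . . . .        . . . . . .
* . . . . *        * . . . . *
```

Let $k(s)\in\{6,4,3\}$ be the number of mines in a trap at $s$. On the square, the numbers of sites of these three kinds are $(L-w)^2$, $4r(L-w)$ and $4r^2$. On the torus there are $n$ sites, all with $k(s)=6$. On both boards,
$$\sum_s p^{k(s)}=(1+o(1))\lambda. \tag{2}$$
The mines of a trap include exactly one pair of touching cells, and this pair determines the site.

The main result of this section says that traps are the only ambiguities left once the hidden cells are confined near the mines. Call a hidden cell *undetermined* if it is a mine in one consistent assignment and empty in another.

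**Proposition 3.** *Suppose that $M$ is sparse, that no mine has been revealed, and that every hidden cell is within distance $10$ of a mine. In polynomial time and without risk, the player can reach a state in which the undetermined cells form disjoint blocks of traps, known to the player, and all other hidden cells are mines.*

Traps do force a guess, in the following sense.

**Lemma 4.** *Suppose two assignments differ by flipping a nonempty family of pairwise disjoint traps. Then they are equally likely, and no algorithm solves both.*

*Proof.* They have the same number of mines. Their window sums differ only at posts, which are mines in both. The two runs therefore agree until the first click in a flipped block. Such a click is needed to win, and it hits a mine in one of the two assignments. ∎

### 3.1 Proof of Proposition 3

Let $H$ be the set of hidden cells. A *cluster* is a connected component of the link graph induced on $H$.

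Let $D$ be a cluster and $v\in D$ a mine. Every cell of $D$ is a mine or is linked to one, so the mines of $D$ are connected by steps of link distance at most $3$. If there were more than $\kappa(v)$ of them, then $\kappa(v)+1$ would lie within link distance $18$ of $v$, contradicting sparsity. Thus $D$ has at most $\kappa(v)$ mines and at most $6\cdot21^2$ cells, and it lies within distance $32w$ of $v$.

A clue may see many clusters. Nevertheless, clusters do not interact.

**Lemma 5.** *If a real function $f$ and its window sum $Bf$ are both supported in $H$, then $B(f\mathbf 1_D)=(Bf)\mathbf 1_D$ for every cluster $D$.*

*Proof.* Let $g=B(f\mathbf 1_D)-(Bf)\mathbf 1_D$. Consider (1) with $Q$ a single point, so that the left side is the alternating sum over a $2\times2$ block. The cells occurring on the two sides are pairwise linked. So either none of them is in $D$, or all the hidden ones are. In both cases, (1) remains true when $f$ and $Bf$ are each multiplied by $\mathbf 1_D$.

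Comparing with (1) for $f\mathbf 1_D$, we see that $g$ has alternating sum zero on every $2\times2$ block. Hence $g(x,y)=g(x,y_0)+g(x_0,y)-g(x_0,y_0)$ for all $x_0,y_0$. But $g$ is supported within distance $33w=o(L)$ of $v$, so it vanishes on a whole row and a whole column. Thus $g=0$. ∎

Call a cell a *flag* of a function $\varphi$ if $\varphi=0$ and $B\varphi\ne0$ there.

**Lemma 6.** *Let $\varphi\neq0$ be a real function such that $\varphi$ and $B\varphi$ are supported in $D$. The number of flags of $\varphi$ plus the number of its positive entries is at least $\kappa(v)$. If equality holds, then $\varphi$ is a multiple of some $\chi_s$.*

*Proof.* On the torus, identify the surroundings of $v$ with part of $\mathbb Z^2$. On the square, we may assume by symmetry that the top and right sides are more than $200w$ from $v$. We may assume the same of the left side if $\kappa(v)\ge4$, and of the bottom side if $\kappa(v)=6$.

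Write $\varphi_i$ for row $i$ of $\varphi$, and $B_1$ for the one-dimensional window sum. Let $y$ be the highest nonzero row. For $0\le j<r$, row $y+r-j$ of $B\varphi$ equals
$$B_1(\varphi_y+\varphi_{y-1}+\dots+\varphi_{y-j}),$$
and all its nonzero entries are flags. This row vanishes only if $\varphi_y+\dots+\varphi_{y-j}=0$. Indeed, a rightmost nonzero entry of the sum, at position $x$, gives a flag at position $x+r$.

The row $\varphi_y$ takes both signs, since otherwise row $y+r$ would contain more than $r>|D|$ flags. Also, since $|D|<r$, one of the $r$ rows above must vanish. A negative entry of $\varphi_y$ therefore has a positive entry somewhere below it. So $\varphi$ has at least two positive entries.

Let $x^-<x^+$ be the extreme nonzero positions of $\varphi_y$. Then $(x^++r,y+r)$ is a flag. If $\kappa(v)\ge4$, so is $(x^--r,y+r)$. If $\kappa(v)=6$, the lowest nonzero row gives two more in the same way. We have found $\kappa(v)-2$ flags, which proves the inequality.

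If equality holds, there are no other flags and no other positive entries. From $B\varphi(x^++r-1,y+r)=0$ we get $\varphi_y(x^+-1)=-\varphi_y(x^+)$. Since row $y+r-1$ of $B\varphi$ vanishes, $\varphi_{y-1}=-\varphi_y$. Thus, on the block $\{x^+-1,x^+\}\times\{y-1,y\}$, the function $\varphi$ agrees with a multiple $\chi$ of the corresponding $\chi_s$.

This block contains both positive entries, so $\varphi-\chi\le0$. If $\varphi\ne\chi$, then $B(\varphi-\chi)$ has at least $r^2$ nonzero entries. This is impossible, because $B\varphi$ and $B\chi$ have supports of bounded size. ∎

*Proof of Proposition 3.* The real functions supported in $H$ that produce the displayed clues form an affine space. By Lemma 5, it is the product of its projections to the clusters. Gaussian elimination computes these projections. Clusters have bounded size, so we can list the $0/1$ points of each projection. This identifies the hidden cells that are empty in every consistent assignment. Reveal them, and repeat until there are none. The hypotheses of the proposition continue to hold.

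In the final state, each hidden cell is undetermined or is a mine. Let $f=\sum_{M'}(M-M')$, summed over all consistent assignments $M'$. Then $f$ is positive on the undetermined mines, negative on the undetermined empty cells, and zero elsewhere. Also $Bf$ vanishes on revealed cells.

Take a cluster $D$ containing an undetermined cell, and put $\varphi=f\mathbf 1_D$. By Lemma 5, $B\varphi$ is supported in $D$. The flags and positive entries of $\varphi$ are then distinct mines of $D$, so there are at most $\kappa(v)$ of them. By Lemma 6, $\varphi$ is a multiple of some $\chi_s$. The posts of $s$ are flags, hence mines. So $s$ is a trap, and its block is the set of undetermined cells of $D$. ∎

## 4 Proof of the main theorems

By passing to subsequences, we may assume that either $\lambda\to\infty$ or $\lambda=O(1)$. In the second case, $p=O(n^{-1/6})$.

### 4.1 Preliminaries

We use two standard inequalities [4, Section 2.2]. Harris's inequality says that decreasing events are positively correlated. Janson's inequality concerns events $A_s$, each saying that a fixed set of cells is entirely mined. It gives
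$$\mathbb P(\text{no }A_s\text{ occurs})\le\exp\Big(-\sum_s\mathbb P(A_s)+\Delta\Big),$$
where $\Delta$ is the sum of $\mathbb P(A_s\cap A_{s'})$ over pairs $s\neq s'$ whose sets intersect.

**Lemma 7.** *Suppose $\lambda=O(1)$. Then $M$ is sparse whp, and $\mathbb P(\text{no bad trap})\le e^{-\lambda}+o(1)$. For any deterministic set $G$ of cells,*
$$\mathbb P(\text{no bad trap and no mine in }G)\ge e^{-\lambda-2p|G|}-o(1).$$

*Proof.* Balls of link radius $100$ have bounded size. So $M$ fails to be sparse with probability $O(np^7+rLp^5+r^2p^4)$ on the square and $O(np^7)$ on the torus. In both cases this is $O(p\lambda)=o(1)$.

Let $A_s$ be the event that the posts and the main diagonal of $s$ are mined. Each of these sets meets $O(1)$ others, and none contains another, so $\Delta=O(p\lambda)$. The probability that some $A_s$ occurs without $s$ being a trap is also $O(p\lambda)$. Janson's inequality and (2) give the upper bound. For the lower bound, Harris's inequality gives at least $(1-p)^{|G|}\prod_s(1-p^{k(s)})$. ∎

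The next lemma says that balanced line sums cannot make any cell of a sparse matrix much safer than average. It is an instance of the switching method, for which see McKay [7].

**Lemma 8.** *Consider the $0/1$ matrices with $a$ rows and prescribed, feasible row and column sums, all in $[u/2,2u]$, where $0<32u\le a$. In a uniformly chosen such matrix, each entry equals $1$ with probability at least $u/(17a)$.*

*Proof.* The number $T$ of ones satisfies $16u^2\le T\le2au$. Fix $(i,j)$, and let $n_0$ and $n_1$ count the matrices with a zero and a one there.

Given a matrix with a zero at $(i,j)$, choose ones at $(i,j')$ and $(i',j)$, in at least $u^2/4$ ways. Then choose a one at $(i'',j'')$ such that $(i',j'')$ and $(i'',j')$ are zeros. These conditions exclude at most $8u^2\le T/2$ ones. They also force the three rows, and the three columns, to be distinct.

Move the three chosen ones to $(i,j)$, $(i',j'')$ and $(i'',j')$. All line sums are preserved. Each matrix with a one at $(i,j)$ arises in at most $T^2$ ways. Hence $n_1T^2\ge n_0u^2T/8$, so $n_1\ge n_0u/(16a)$. As $u/a\le1/32$, the claim follows. ∎

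### 4.2 Above criticality

**Lemma 9.** *If $\lambda\to\infty$, then $W=o(1)$.*

*Proof.* Each site meets $O(1)$ others. Among the sites of the kind contributing most to (2), greedily choose a disjoint family $\mathcal S$ with $\sum_{s\in\mathcal S}p^{k(s)}=\Omega(\lambda)$.

Consider the map that flips all bad traps in $\mathcal S$. It preserves the probability of each assignment. By Lemma 4, it is injective on the assignments solved by a given algorithm. Therefore
$$W\le\mathbb P(\text{no bad trap in }\mathcal S)=\prod_{s\in\mathcal S}\big(1-p^{k(s)}(1-p)^2\big)=e^{-\Omega(\lambda)}.\qquad∎$$

We now turn to the obstruction that does not come from traps.

**Proposition 10.** *On the torus, let $p=o(1)$ and $h=\lfloor pw/(200\log n)\rfloor$. Then*
$$W\le e^{-ph^2/20}+n^{-2}.$$
*In particular, $W\le e^{-c'\mu}+o(1)$ for an absolute constant $c'>0$.*

*Proof.* The first inequality is trivial if $h=0$, so assume $h\ge1$. Cut the circle $\mathbb R/L\mathbb Z$ into consecutive half-open arcs $I_0,I_1,\dots$ of length $w/(2h)$. Since $w\mid L$, the number of arcs is a multiple of $h$. A *tile* is the set of cells in some $I_i\times I_j$. A *zone* is the union of the tiles with given values of $i$ and $j$ modulo $h$. There are $h^2$ zones.

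Put $u=pw/(2h)\ge100\log n$. Each row or column of a tile contains a binomial number of mines, with mean $(1+o(1))u$. By Chernoff's bound, all these line sums lie in $[u/2,2u]$ with probability at least $1-n^{-2}$.

Condition on the line sums of all tiles, and suppose they lie in this range. The tiles are now independent, and each is uniform given its sums. A tile has $(1+o(1))u/p$ rows. By Lemma 8, every cell is a mine with conditional probability at least $p/20$.

We claim that *the clue at a cell is determined by the line sums and the contents of its own zone*. Let the cell be $(x,y)$, and let $I_i\times I_j$ be a tile in another zone. By symmetry, suppose the arc containing $x$ has index different from $i$ modulo $h$. Translation by $w/2$ shifts indices by $h$, so $I_i$ contains neither of the points $x\pm w/2$. Thus $I_i$ lies entirely inside or entirely outside the horizontal range of the window. The contribution of the tile to the clue is then either zero or a sum of some of its row sums. This proves the claim.

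Now tell the player all the line sums at the start, and disclose the whole of a zone after the first click in it. This can only help. By the claim, clues give no further information. Hence the zones not yet entered keep their conditional law, and each first click in a zone hits a mine with probability at least $p/20$, given the past.

Every zone contains an empty cell, so a winning player enters all of them. The conditional probability of winning is therefore at most $(1-p/20)^{h^2}$.

The last assertion follows from $\lfloor x\rfloor^2\ge x^2/4-1$ and $p=o(1)$. ∎

### 4.3 Below criticality

In this subsection we assume only that $p=O(n^{-1/6})$, so the results also apply at criticality. Place the origin at a central cell, and set
$$K=30,\qquad N=\lceil\log^3n\rceil,\qquad b=\lceil n^{1/100}\rceil,\qquad \ell=\min\Big\{\frac w{10},\ \frac{\log n}{10^{8}p}\Big\}.$$
By (H), $Nw=o(L)$. We call $r$ *large* if $r>n^{1/13}$. In that case $N\ll b\ll\ell$.

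#### Tests for emptiness

Take a rectangle $Q$, a direction $\sigma\in\{\pm1\}^2$ and an integer $J\ge1$. The associated *probes* are the points
$$z+\tfrac w2(\sigma_1i,\sigma_2j),\qquad z\text{ a corner of }Q,\quad i,j\in\{1,3,\dots,2J-1\}.$$
Let $m_{ij}$ be the number of mines in $Q+w(\sigma_1i,\sigma_2j)$.

Suppose all the probes are revealed cells. By (1) and telescoping, the player knows $m_{00}-m_{i0}-m_{0j}+m_{ij}$ for $1\le i,j\le J$. Averaging, the player knows
$$E=m_{00}-\frac1J\sum_{i=1}^Jm_{i0}-\frac1J\sum_{j=1}^Jm_{0j}+\frac1{J^2}\sum_{i,j=1}^Jm_{ij}. \tag{3}$$
When the three averages are predictable, this determines $m_{00}$.

**Lemma 11.** *Whp, $M$ has property (T1) and, if $r$ is large, properties (T2) and (T3).*

- **(T1)** *For every point $z$, the set $(z+[-500b,500b]^2)^{[10N]}$ contains at most $10$ mines.*
- **(T2)** *For every horizontal or vertical segment $Q\subset[-5Nw,5Nw]^2$ with at most $2\ell$ cells, the three averages in (3), with $J=N$ and $\sigma=(1,1)$, are within $1/10$ of $p|Q|$.*
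- **(T3)** *For every cell $(x,y)\in[-4Nw,4Nw]^2$, there are more than $40$ integers $t\in[y,y+b-1]$ such that $([x-\ell,x+\ell]\times\{t+\frac12\})^{[2K]}$ contains no mine. The same holds with the coordinates exchanged.*

*Proof.* Each set in (T1) lies in one of $O(n)$ fixed sets of at most $n^{1/50+o(1)}$ cells. The failure probability is at most $O(n)\,(n^{1/50-1/6+o(1)})^{11}=o(1)$.

In (T2), the translates of $Q$ are disjoint and lie on the board, and $p|Q|\le\log n$. By Bernstein's inequality, a given average deviates by $1/10$ with probability $e^{-\Omega(N/\log n)}=e^{-\Omega(\log^2n)}$. There are $O(n^2)$ segments.

In (T3), the sets for different $t$ are disjoint, because their rows differ modulo $w$. Each has at most $3(4K+1)^2\ell$ cells, so it is free of mines with probability at least $n^{-1/200}$. The expected number of suitable $t$ is thus at least $n^{1/200}$. Chernoff's bound and a union bound finish the proof. ∎

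Call $M$ *typical* if it has the properties in Lemma 11. The player uses two kinds of test.

- A *short test* has $J=K$ and any direction. Its rectangle meets the board and has sides at most $\min\{10b,r\}$. It *passes* if $E<1/2$.
- A *long test*, used only when $r$ is large, has $Q$, $J$ and $\sigma$ as in (T2). It *passes* if $E+p|Q|<1/2$.

For a short test, (T1) gives $|E-m_{00}|\le1/3$. For a long test, (T2) gives $|E+p|Q|-m_{00}|\le3/10$. So, on a typical board, a test passes if and only if its rectangle is empty.

#### The algorithm

The algorithm uses a deterministic set $G$ of cells, constructed below.

1. Reveal the cells of $G$.
2. Whenever a test has all its probes revealed and passes, reveal the cells of its rectangle. Repeat until nothing changes.
3. Run the procedure of Proposition 3, giving up if a cluster has more than $6\cdot21^2$ cells.
4. Reveal the main diagonal of each remaining undetermined block.

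There are polynomially many tests, so this takes polynomial time.

**Proposition 12.** *There is a set $G$, depending only on $L,r,p$, with $|G|=O(n^{2/3})$ and $p|G|\le C'\mu+o(1)$ for an absolute constant $C'$, that has the following property. If $M$ is typical and the empty cells of $G$ have been revealed, then Step 2 hits no mine and ends with every hidden cell within distance $10$ of a mine.*

For the rest of this subsection, $M$ is typical and the empty cells of $G$ have been revealed. We have already seen that Step 2 hits no mine. The words "hidden" and "revealed" refer to the end of that step. In particular, if a test has an empty rectangle and revealed probes, then its rectangle is revealed.

Call a set of cells *row-cleared* if each of its hidden cells has a mine within distance $b$ in the same row. Define *column-cleared* in the same way.

We first show that it suffices to clear the central box $R_0=[-Kw,Kw]^2$.

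**Lemma 13.** *Let $v$ be a cell and $\sigma$ a direction. Suppose that the quadrant*
$$v+\big(\sigma_1[r-10,Kw]\big)\times\big(\sigma_2[r-10,Kw]\big)$$
*lies on the board and is column-cleared. If $v$ is hidden, then its row contains a mine within distance $10$ of it. The same holds with rows and columns exchanged.*

*Proof.* Write $v=(x,y)$, and suppose there is no such mine. Then the segments $Q=\{x-\alpha,\dots,x+\beta\}\times\{y\}$, for $0\le\alpha,\beta\le10$, are empty. Their short probes in direction $\sigma$ lie in the quadrant.

A hidden probe has a mine within distance $b$ in its column. By (T1), at most $10$ mines arise in this way. The probes coming from the left corners of $Q$ lie in columns congruent to $x-\alpha+r$ modulo $w$. Each mine therefore rules out at most one of the $11$ values of $\alpha$. So for some $\alpha$, all these probes are revealed. Choose $\beta$ in the same way. The short test then reveals $Q$, and hence $v$. ∎

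**Lemma 14.** *If $R_0$ is row-cleared, then every hidden cell of the board is within distance $10$ of a mine.*

*Proof.* Each cell of $R_0$ has a quadrant contained in $R_0$. By Lemma 13, each hidden cell of $R_0$ has a mine within distance $10$ in its column. So $R_0$ is also column-cleared.

Suppose a rectangle $R\supset R_0$ is cleared in both senses, and enlarge it by one row or column of the board. Each new cell has a quadrant contained in $R$. By Lemma 13, each new hidden cell has mines within distance $10$ in both its row and its column. The enlarged rectangle is thus cleared in both senses. Continue until the board is covered. ∎

If $r$ is not large, take $G=R_0$. Its hidden cells are mines, so it is row-cleared. Also $|G|=O(n^{2/13})$ and $p|G|=o(1)$. This proves Proposition 12 in that case.

Assume from now on that $r$ is large. Clicking all of $R_0$ may be too risky. Instead, we grow small arrays of revealed cells from a bounded number of clicks, and then join them across gaps of length up to $\ell$.

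**Lemma 15.** *For each $z\in[-w,w]^2$ there is a deterministic set $G(z)$ of $O(1)$ cells with the following property. If $G(z)\subset G$ and the set*
$$Z(z)=(z+[-4b-1,4b+1]^2)^{[10N]}$$
*contains no mine, then all of $(z+[-3b,3b]^2)^{[7N]}$ is revealed.*

*Proof.* For $0\le t\le7N$, let
$$P_t=(z+[-4b+t,\,4b-t]^2)^{[2K+t]}\subset Z(z).$$
The set $P_0$ is a union of $(4K+1)^2$ rectangles with sides at most $8b+1$. Let $G(z)$ consist of their short probes in direction $(1,1)$. These probes lie in $Z(z)$, so they are empty and have been revealed. Hence $P_0$ is revealed.

Suppose $P_t$ is revealed, and let $v\in P_{t+1}$. Consider the short test for $Q=\{v\}$, with each coordinate of $\sigma$ pointing towards the centre of the array (either sign will do for index $0$). Its probes have array indices of absolute value at most $2K+t$. Their offsets within their copies differ from that of $v$ by $1/2$ in each coordinate. They therefore lie in $P_t$, and $v$ is revealed.

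By induction $P_{7N}$ is revealed. This suffices, since $7N\le b$. ∎

The next lemma gains the factor $\log n$ in each direction. A segment of length $\ell$ may be unlikely to be empty, but there are enough segments to try.

**Lemma 16.** *Let $v=(x,y)\in[-3Nw,3Nw]^2$ be a cell. Let $x_1\le x-1$ and $x_2\ge x+1$ be reals with $x_2-x_1\le\ell$. Suppose that both sets*
$$\big([x_e-1,x_e+1]\times[y-b,y+b]\big)^{[3N]},\qquad e=1,2,$$
*are row-cleared. If $v$ is hidden, then its column contains a mine within distance $b$ of it. The same holds with the coordinates exchanged.*

*Proof.* For an integer $t\in[y-b,y+b-1]$ and odd $i,j\in[1,2K-1]$, let $Q_{ij}(t)$ be the segment formed by the cells of
$$\big([x_1,x_2]\times\{t+\tfrac12\}\big)+\tfrac w2(i,j).$$
Its long probes have the form $(x_e+\xi,\,t')+\frac w2(i',j')$, where $|\xi|\le1/2$, $t'\in\{t,t+1\}$, and $i',j'$ are even integers in $[2,3N]$. They lie in the two row-cleared sets.

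A hidden probe thus has a mine within distance $b$ in its row. By (T1), at most $20$ mines arise in this way, over all $t,i,j$. The probes for $t$ lie in rows congruent to $t$ or $t+1$ modulo $w$, so each mine affects at most two values of $t$. Hence, for all but at most $40$ values of $t$, the probes of every $Q_{ij}(t)$ are revealed.

By (T3), we can avoid these values and choose $t^-\in[y-b,y-1]$ and $t^+\in[y,y+b-1]$ such that all the segments $Q_{ij}(t^\pm)$ are empty. The long tests reveal these segments.

Now let $Q=\{x\}\times\{t^-+1,\dots,t^+\}$. Its short probes in direction $(1,1)$ all lie in the segments $Q_{ij}(t^\pm)$. If the column of $v$ has no mine within distance $b$ of $v$, then $Q$ is empty. In that case $Q$ is revealed, and it contains $v$. ∎

*Proof of Proposition 12 for large $r$.* Cover $[0,w/2]^2$ by a grid of $\lceil w/\ell\rceil^2$ squares of side $\ell/2$. For each such square $F$ and each $q\in\{1,\dots,41\}$, let $F_q$ be $F$ enlarged by $10bq$ on every side. Let $G$ be the union of the sets $G(z)$ over all vertices $z$ of all the squares $F_q$. Then
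$$|G|=O\big((w/\ell)^2\big)=O\big(1+(pr/\log n)^2\big),$$
which gives both size bounds.

Fix $F$. As $q$ varies, the $41$ sets $Z(z)$ belonging to one vertex of $F$ are disjoint and lie in a single set of the form in (T1). At most $10$ of them contain a mine. So for some $q$, the four sets $Z(z)$ at the vertices of $F_q=[x_1,x_2]\times[y_1,y_2]$ are all free of mines. By Lemma 15, the four arrays
$$\big((x_e,y_{e'})+[-3b,3b]^2\big)^{[7N]},\qquad e,e'\in\{1,2\},$$
are revealed.

Next consider the two bands
$$\big([x_1+1,x_2-1]\times[y_{e'}-1,y_{e'}+1]\big)^{[4N]},\qquad e'=1,2.$$
Apply Lemma 16 to each of their cells, translating $x_1,x_2$ to the copy that contains the cell. The sets in its hypothesis lie in the revealed arrays, because $4N+3N=7N$. So the bands are column-cleared.

Now apply Lemma 16, with the coordinates exchanged, to each cell of $F^{[2K]}$, using the corresponding translates of $y_1,y_2$. The sets in its hypothesis lie in the bands, because $2K+3N\le4N$ and $F_q$ extends at least $10b$ beyond $F$. So $F^{[2K]}$ is row-cleared.

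The sets $F^{[2K]}$ cover $R_0$, and Lemma 14 completes the proof. ∎

### 4.4 At criticality

If $\lambda\to\infty$, the estimates for $W$ in both theorems follow from Lemma 9. Assume therefore that $\lambda=O(1)$.

**The algorithm's success probability.** By Propositions 12 and 3, the algorithm wins whenever $M$ is typical and sparse, $G$ contains no mine, and there is no bad trap. By Lemmas 7 and 11,
$$W\ge e^{-\lambda-2C'\mu}-o(1). \tag{4}$$

**A bound for all algorithms.** Let $M$ be sparse, let $s$ be a trap, and let $v$ be a cell of its block. Then $\kappa(v)\le k(s)$, so the only mines within link distance $100$ of $v$ are those of $s$. Any other trap has a mine that is not among them. Since the cells of a site are pairwise linked, distinct traps are at link distance greater than $90$.

It follows that flipping traps of $M$ does not change which sites are traps. Indeed, a site that meets no flipped block is unaffected. A site that meets the block of $s$ contains only mines of $s$, both before and after the flips, so it can be a trap only if it is $s$.

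On sparse assignments, consider the map that flips all bad traps. It preserves probabilities, and its images have no bad trap. By Lemma 4, it is injective on the sparse assignments solved by a given algorithm. Lemma 7 now gives
$$W\le e^{-\lambda}+o(1). \tag{5}$$

*Proof of Theorem 1.* On the square, $\mu\le\lambda/\log^2n=o(1)$. So (4) and (5) match. ∎

*Proof of Theorem 2.* The lower bound on $W$ is (4). By (5) and Proposition 10,
$$W\le\min\{e^{-np^6},e^{-c'\mu}\}+o(1)\le e^{-(np^6+c'\mu)/2}+o(1).$$
If $p=o(n^{-1/6})$, then whp $M$ is typical, sparse and free of traps. Once the empty cells of $G$ have been revealed, Propositions 12 and 3 show that Steps 2 and 3 win the game. ∎

## 5 The random process

Add mines to an empty board one at a time, in uniformly random order. Let $M^t$ be the assignment after $t$ steps, and let $\tau$ be the first time at which there is a trap. For $r=1$, the hitting time theorem of [6] gives an algorithm that whp solves every board preceding the first six-mine pattern. With long-range clues on the torus, solvability can be lost earlier by a power of $n$.

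**Corollary 17.** *On the torus with $w\mid L$, let $r=n^{\alpha+o(1)}$ with $1/4<\alpha<1/2$. Fix $\beta\in(1/6,2\alpha/3)$ and put $t=\lfloor n^{1-\beta}\rfloor$. Then whp $t<\tau$, and yet*
$$\max_{\mathcal A}\ \mathbb P(\mathcal A\text{ solves }M^t)=o(1),$$
*even over algorithms that know $t$.*

*Proof.* Put $p=t/n$. If $\tau\le t$, then some site has its four posts and one of its diagonals mined at time $t$. This has probability at most $2np^6=o(1)$.

In Proposition 10 we have $ph^2=n^{2\alpha-3\beta+o(1)}$, so $W\le2n^{-2}$ at density $p$. The law of $M^t$ is that of the independent model conditioned on having $t$ mines. Since $t$ is the mode of the number of mines, this event has probability at least $1/(n+1)$. Every algorithm therefore solves $M^t$ with probability at most $2(n+1)n^{-2}$. ∎

The zones of Proposition 10 close up around the torus only because $w$ divides $L$. This leaves the following question.

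**Open problem 18.** What is the threshold on a torus whose side is not a multiple of $2r+1$?

## References

[1] R. Dempsey and C. Guinn. A phase transition in Minesweeper. *10th International Conference on Fun with Algorithms (FUN 2021)*, LIPIcs, 12:1–12:10.

[2] P. F. Felzenszwalb. Deconvolution with a box. arXiv:2407.11685, 2024.

[3] A. Frosini and M. Nivat. Binary matrices under the microscope: a tomographical problem. arXiv:math/0609792, 2006.

[4] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[5] S. Kaye. Minesweeper is NP-complete. *Math. Intelligencer* 22(2):9–15, 2000.

[6] B. Louf. Phase transition for Minesweeper. arXiv:2506.01634, 2025.

[7] B. D. McKay. Asymptotics for 0-1 matrices with prescribed line sums. In *Enumeration and Design*, Academic Press, 1984, 225–238.

[8] MIT Hardness Group, D. Hendrickson and A. Tockman. Complexity of planar graph orientation consistency, promise-inference, and uniqueness, with applications to Minesweeper variants. *12th International Conference on Fun with Algorithms (FUN 2024)*, LIPIcs 291, 25:1–25:20.

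[9] E. Mossel. The Minesweeper game: percolation and complexity. *Combin. Probab. Comput.* 11:487–499, 2002.

[10] A. Scott, U. Stege and I. van Rooij. Minesweeper may not be NP-complete but is hard nonetheless. *Math. Intelligencer* 33(4):5–17, 2011.
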